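# Fill Me up if You Can: How Many Events Does a Full Opacity Estimator Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial-and-final-state opacity requires that an intruder observing a system never learns that it has moved between a secret pair of states. The standard verification enumerates the intruder's estimates, which are relations between initial and accepting states. An $n$-state automaton with $k$ initial and $\ell$ accepting states has at most $2^{k\ell}$ estimates. We ask how many observable events are needed to reach this bound. Up to factors $2^{o(n^2)}$ in the numbers of estimates and of events, the answer is $2^{(k+\ell-n)^2}$ if $k+\ell>n$, whereas two events suffice otherwise. For two events, $k=\ell=n$, and large $n$, we show that the largest number of estimates lies between $2^{2n^2/3-O(n)}$ and $2^{0.99n^2+1}$; the previous constants in the exponent were $1/4$ and $1$. As a by-product, we obtain the same bounds for the largest semigroup generated by two $n\times n$ Boolean matrices.

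## 1 Introduction

A system that handles confidential data may give it away through its visible behaviour. *Opacity* formalizes the absence of such leaks. An intruder knows the model of the system, sees some of its events, and maintains an *estimate* of what may have happened. The system is opaque if no estimate exposes the secret. For current-state opacity, an estimate is a set of states. For *initial-and-final-state opacity* (IFO), introduced by Wu and Lafortune [12], it is a set of pairs of an initial and an accepting state.

The two published IFO algorithms, one based on trellis automata [11, 12] and the other on language inclusion [1], both explore such estimates [8]. Balun, Masopust, and Osička [1] list the resulting bound $O^*(2^{n^2})$ for $n$-state automata, next to $O^*(2^n)$ for the other notions of opacity. Their lower bounds distinguish binary from unbounded alphabets, but their upper bounds do not. For sets of states there is nothing to distinguish, because two events already produce all $2^n$ sets [10]. Is the same true for relations? More generally, *how many events does an $n$-state automaton with $k$ initial and $\ell$ accepting states need to produce essentially all $2^{k\ell}$ estimates?*

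The closest earlier work is by Masopust and Osička [8], who consider the case $k=\ell=n$ and discuss whether fewer events make the algorithms faster. They attain $2^{n^2}$ estimates with one event for each generator of the monoid of Boolean matrices. At least $2^{n^2/4-O(n\log n)}$ generators are needed [3]. They also note that two events give $2^{n^2/4-O(n)}$ estimates, by a 1978 result of Kim and Roush [5]. With quadratically many events, triangular matrices give $2^{n(n+1)/2}$ estimates [3, 8]. We are not aware of an upper bound that improves the constant in the exponent of $2^{n^2}$, even for two events.

In this paper, we answer the question. Let $\Delta=\max(0,k+\ell-n)$. We show that $g\ge2$ events can produce $2^{k\ell-o(n^2)}$ estimates if and only if $g\ge 2^{\Delta^2-o(n^2)}$ (Theorem 13). In particular, $2^{n^2-o(n^2)}$ estimates occur only if the input itself has size $2^{n^2-o(n^2)}$. For large $n$, the number of estimates never exceeds $g\,2^{0.99n^2}$ (Theorem 6). On the other hand, two events suffice for $2^{2n^2/3-O(n)}$ estimates (Theorem 9), and a deterministic monitor detecting leaks may need that many states (Corollary 14). Table 1 summarizes the case $k=\ell=n$.

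The lower bounds of [1] assume the (Strong) Exponential Time Hypothesis, which has since been refuted; see [9]. Our results use no hypothesis. They concern the number of estimates, and do not give lower bounds on arbitrary verification algorithms.

As a by-product, we obtain new bounds on two-generator semigroups of Boolean matrices and on syntactic monoids of binary nondeterministic automata (Corollary 15).

| Observable events | Known before | This paper |
|---|---|---|
| $2$ | between $1/4$ and $1$ | between $2/3$ and $0.99$ |
| from $n^2$ to $2^{o(n^2)}$ | between $1/2$ and $1$ | between $2/3$ and $0.99$ |
| $2^{cn^2}$, fixed $0<c<1$ | at most $1$ | bounded away from $1$ |

**Table 1.** The binary logarithm of the largest number of estimates, divided by $n^2$, as $n\to\infty$.

## 2 Preliminaries

A *nondeterministic finite automaton* (NFA) is a tuple $\mathcal A=(Q,\Sigma,\delta,I,F)$ with states $Q$, events $\Sigma$, transition function $\delta$, initial states $I$, and accepting states $F$. The events of a nonempty set $\Gamma\subseteq\Sigma$ are *observable*, and the projection $P\colon\Sigma^*\to\Gamma^*$ erases the others.

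We view a relation $E\subseteq I\times F$ as a Boolean matrix with *rows* $I$, *columns* $F$, and *positions* $I\times F$. A *rectangle* is a set $X\times Y$ of positions. Logarithms are binary, and $h$ is the binary entropy function. We use four standard facts.

- **(F1)** For $0<p\le1/2$, a set of size $N$ has at most $2^{h(p)N}$ subsets of size at most $pN$.
- **(F2)** Let $f$ be a function of $N$ independent fair bits that changes by at most $c$ when one bit is flipped. Each of the events $f\ge\mathbb Ef+\lambda$ and $f\le\mathbb Ef-\lambda$ has probability at most $\exp(-2\lambda^2/(Nc^2))$ [7].
- **(F3)** The subgraph of a hypercube induced by a nonempty set $S$ has average degree at most $\log|S|$; see [2].
- **(F4)** (Szemerédi's regularity lemma; see [6].) For every $\eta>0$, the rows and the columns of any $n\times n$ Boolean matrix can be partitioned into a number of classes bounded in terms of $\eta$, so that the irregular blocks cover at most $\eta n^2$ positions. A *block* is the product of a row class and a column class. It is *regular* if every subrectangle containing at least an $\eta$-fraction of its rows and of its columns has density within $\eta$ of that of the block.

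## 3 Opacity and Estimates

For $w\in\Gamma^*$, let $R_w$ consist of the pairs $(p,q)$ such that $q\in\delta(p,w')$ for some $w'$ with $P(w')=w$. If $w=a_1\cdots a_L$ is nonempty, then $R_w$ is the composition $R_{a_1}\cdots R_{a_L}$.

**Definition 1.** The *estimate* of $w$ is the relation $E_w=R_w\cap(I\times F)$. Given disjoint sets $IQ_S,IQ_{NS}\subseteq I\times F$ of secret and non-secret pairs, $w$ is *revealing* if $E_w$ meets $IQ_S$ and avoids $IQ_{NS}$. The NFA is *IFO* if no string is revealing.

The trellis algorithm generates all relations $R_w$ and tests each of them [8, 12].

**Definition 2.** For $1\le k,\ell\le n$, let $T(n,k,\ell,g)$ be the largest number of distinct estimates of an NFA with $n$ states, $k$ initial states, $\ell$ accepting states, and at most $g$ observable events. We write $\Delta=\max(0,k+\ell-n)$.

Thus, $T(n,k,\ell,g)\le2^{k\ell}$, and $\Delta$ is the least possible size of $I\cap F$.

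## 4 Upper Bounds under a Limited Number of Events

We first show that, apart from an exponentially small fraction of all relations, each event accounts for roughly $2^{k\ell-\Delta^2}$ estimates at most.

**Theorem 3.** For every $\varepsilon>0$, there is $\gamma>0$ such that, for all sufficiently large $n$ and all $k,\ell,g$,
$$T(n,k,\ell,g)\le 2^{k\ell-\gamma n^2}+g\,2^{k\ell-\Delta^2+\varepsilon n^2}.$$

*Proof.* We may assume that $\varepsilon\le1$ and $\Delta>\varepsilon n$; otherwise, the second term is at least $2^{k\ell}$.

Intuitively, a typical relation contains no large rectangle. At each moment, a state is therefore either reached from few initial states or leads to few accepting states. This dichotomy comes from the lower bounds of Nechiporuk, Mehlhorn, and Pippenger for OR-circuits; see [4]. We show that a typical relation requires, at every moment, almost $k$ states of the first kind or almost $\ell$ states of the second kind. There is no room for both. A single event must thus switch from one situation to the other, and it has to supply about $\Delta^2$ bits of the estimate.

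Formally, fix an NFA, a nonempty string $w=a_1\cdots a_L$, and let $E=E_w$. For $0\le t\le L$ and $q\in Q$, put
$$I_t(q)=\{i\in I\mid (i,q)\in R_{a_1}\cdots R_{a_t}\},\qquad F_t(q)=\{f\in F\mid (q,f)\in R_{a_{t+1}}\cdots R_{a_L}\},$$
where the empty composition is the identity. For every $t$,
$$E=\bigcup_{q\in Q}I_t(q)\times F_t(q).\tag{1}$$

At each time $t$, we label every state as a *sender* or a *collector*. All states are senders at time $0$ and collectors at time $L$; the other labels are chosen below. The *tag* of a sender $q$ is $I_t(q)$, and that of a collector is $F_t(q)$. Let $\mathcal U_t$ and $\mathcal V_t$ be the lists of tags of senders and collectors, respectively, and let $c_t$ be the number of collectors.

Consider any list $\mathcal U$ of subsets of $I$ and any list $\mathcal V$ of subsets of $F$. A *strip* is a set $U\times\{f\}$ with $U\in\mathcal U$ and $f\in F$, or a set $\{i\}\times V$ with $i\in I$ and $V\in\mathcal V$. The *$(\mathcal U,\mathcal V)$-interior* of a relation is the union of the strips it contains.

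We finish the proof using two claims. All claims are proved in the appendix.

**Claim 4.** For any choice of labels:

(a) $E$ equals its $(\mathcal U_t,\mathcal V_t)$-interior.

(b) For $t<L$, the estimate $E$ is determined by its $(\mathcal U_{t+1},\mathcal V_t)$-interior, the event $a_{t+1}$, and the labels and tags at times $t$ and $t+1$.

Suppose that $\mathcal U$ and $\mathcal V$ consist of $k-\alpha$ and $\ell-\beta$ distinct singletons. Then there are $2^{k\ell-\alpha\beta}$ interiors. Other lists can give more: the full rows and columns of a $2\times2$ matrix have ten unions rather than eight. The next claim says that a substantial excess can come only from atypical relations.

**Claim 5.** For every $\varepsilon'>0$, there is $\gamma'>0$ such that the following holds for large $n$ and all $k,\ell\le n$. Let $\alpha,\beta\ge0$, $|\mathcal U|\le k-\alpha$, and $|\mathcal V|\le\ell-\beta$. After removing at most $2^{k\ell-\gamma'n^2}$ *exceptional* relations, the remaining relations have at most $2^{k\ell-\alpha\beta+\varepsilon'n^2}$ distinct $(\mathcal U,\mathcal V)$-interiors.

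Put $\rho=\varepsilon/4$ and $\varepsilon'=\rho^2/2$. Take $\gamma'\le\varepsilon'$ from Claim 5, and choose $0<\eta<1/2$ with $h(\eta)\le\gamma'/5$.

At most $4^n2^{k\ell-\eta^2n^2}$ relations contain a rectangle with both sides larger than $\eta n$. Assume that $E$ is not one of them. By (1), we can choose the labels so that every tag has at most $\eta n$ elements. By (F1), the labels and tags at two consecutive times then have at most
$$2^{2n+2h(\eta)n^2}\le2^{\gamma'n^2/2}\tag{2}$$
possible values.

Since $c_0=0$, $c_L=n$, and $\ell\ge\Delta>\rho n$, there is a time $t$ with $c_t\le\ell-\rho n<c_{t+1}$. We fix the labels and tags at times $t$ and $t+1$, and count the possible estimates. The value of $t$ itself is not needed.

If $n-c_t\le k-\rho n$, we apply Claim 5 to $(\mathcal U_t,\mathcal V_t)$ with $\alpha=\beta=\rho n$. By Claim 4(a), $E$ is exceptional or is one of at most $2^{k\ell-\varepsilon'n^2}$ interiors.

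If $n-c_t>k-\rho n$, then
$$|\mathcal V_t|=c_t<\ell-(\Delta-\rho n)\quad\text{and}\quad|\mathcal U_{t+1}|=n-c_{t+1}<k-(\Delta-\rho n).$$
We apply Claim 5 to $(\mathcal U_{t+1},\mathcal V_t)$ with $\alpha=\beta=\Delta-\rho n$, so that $\alpha\beta\ge\Delta^2-2\rho n^2$. By Claim 4(b), $E$ is exceptional or is one of at most $g\,2^{k\ell-\Delta^2+(2\rho+\varepsilon')n^2}$ relations.

We multiply these counts by (2), and add the relations with a large rectangle and the estimate of the empty string. The total is at most
$$1+4^n2^{k\ell-\eta^2n^2}+3\cdot2^{k\ell-\gamma'n^2/2}+g\,2^{k\ell-\Delta^2+(2\rho+\varepsilon'+\gamma'/2)n^2}.$$
Here $2\rho+\varepsilon'+\gamma'/2\le\varepsilon$, $\eta^2\le\gamma'/2$, and $k\ell\ge\Delta^2\ge\eta^2n^2$. The theorem follows with $\gamma=\eta^2/2$. ∎

The constant $\gamma$ obtained in this way is very small. If we do not insist on the exact dependence on $g$, a dimension argument gives an explicit bound.

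**Theorem 6.** For all sufficiently large $n$ and all $k,\ell,g$, we have $T(n,k,\ell,g)\le g\,2^{0.99n^2}$.

*Proof.* Estimates are restrictions of the relations $R_w$, and hence we may assume that $I=F=Q$. We keep the notation of the previous proof, and replace Claim 5 by the following.

**Claim 7.** If $|\mathcal U|,|\mathcal V|\le n/2$, then there are at most $2^{0.955n^2+1}$ unions of strips.

Fix $0<\eta<1/4$ with $2h(2\eta)<0.0005$, and apply (F4) to the estimate $E$ of a nonempty string. A set $X$ of rows or of columns *occupies* a class if it contains at least an $\eta$-fraction of it. The *weight* $\|X\|$ is the total size of the classes it occupies, divided by $n$. Outside these classes, $X$ has at most $\eta n$ elements. Given the occupied classes, there are thus at most $2^{(\|X\|+h(\eta))n}$ choices of $X$.

Let $\Omega$ be the union of the blocks whose row class and column class are occupied by the two sides of some rectangle contained in $E$. Every regular block of $\Omega$ has density at least $1-\eta$, and hence $|\Omega\setminus E|\le2\eta n^2$. The partitions, the set $\Omega$, and the classes occupied by $O(n)$ sets can be specified in $2^{O(n)}$ ways. We distinguish three cases.

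First, at most $2^{(0.989+h(2\eta))n^2+O(n)}$ relations have $|\Omega|\ge0.011n^2$.

Second, suppose that, at some time $t$, the mean of $\|I_t(q)\|+\|F_t(q)\|$ over $q\in Q$ is at most $0.989$. By (1), there are at most $2^{(0.989+2h(\eta))n^2+O(n)}$ such estimates.

In the remaining case, fix $t$, and let $x\le y$ be the weights of $I_t(q)$ and $F_t(q)$ in increasing order. Then $xy\le|\Omega|/n^2<0.011$, which gives $x<0.105$ and
$$x=xy+x(1-y)\le xy+0.12\,(1-x)(1-y).$$
The mean of $(1-x)(1-y)=1-(x+y)+xy$ over $q$ is less than $0.022$. Therefore, the mean of $x$ is less than $0.014$.

For $0<t<L$, label each state so that its tag is the set of smaller weight. At times $0$ and $L$, the tag of $q$ is $\{q\}$. Choose $t$ with $c_t\le n/2<c_{t+1}$. The labels and tags at times $t$ and $t+1$ have at most $2^{(0.028+2h(\eta))n^2+O(n)}$ possible values. By Claims 4(b) and 7, this case contributes at most $g\,2^{(0.983+2h(\eta))n^2+O(n)}$ estimates.

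For large $n$, the three cases and the empty string give at most $g\,2^{0.99n^2}$ estimates. ∎

The trellis algorithm composes each relation it finds with $g$ relations and looks up the results in a search tree. Hence we have the following consequence.

**Corollary 8.** After polynomial-time preprocessing, the trellis algorithm decides IFO of an $n$-state NFA with $g$ observable events in time $g^2\,2^{0.99n^2}\operatorname{poly}(n)$. ∎

## 5 Lower Bounds under a Limited Number of Events

We now show that the term $\Delta^2$ in Theorem 3 is the right one, and that two events lose at most a third of it.

**Theorem 9.** For all $1\le k,\ell\le n$ and $g\ge2$:

(a) $\log T(n,k,\ell,g)\ge k\ell-\max(0,\Delta^2-\log g)-O(n)$.

(b) $\log T(n,k,\ell,2)\ge k\ell-\Delta^2/3-O(n)$.

Both bounds are attained with all events observable.

*Proof.* We may assume that $n\ge5$ and $k,\ell>3$, since otherwise $k\ell=O(n)$.

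Intuitively, we use states as registers and write the estimate position by position. The only difficulty is with registers that are both initial and accepting: once we write into such a register, it passes on everything it has received. For (a), a single event writes all the affected positions at once. For (b), we order the writes so that the unwanted copies land in a region that we give up.

Formally, fix a set $W$ of states, called *registers*. After a string has been read, a state *holds* the set of registers from which it is reachable under that string. Initially, each register $q$ holds $\{q\}$, and the other states hold nothing. We use three instructions on registers:

- $\mathrm{swap}(p,q)$ exchanges the contents of $p$ and $q$;
- $\mathrm{erase}(q)$ empties $q$;
- $\mathrm{add}(p,q)$ replaces the content of $q$ by the union of the contents of $p$ and $q$.

**Claim 10.** There is an $n$-state NFA with two events and $n-3$ registers in which every instruction is carried out by some string, provided that the states outside $W$ hold nothing. After that string, they again hold nothing.

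Choose $I',F'\subseteq W$ of sizes $k-3$ and $\ell-3$ with the smallest possible intersection $C$. Then $d=|C|\le\Delta$. Extend $I'$ and $F'$ arbitrarily to sets $I$ and $F$ of sizes $k$ and $\ell$. Consider programs consisting of three stages:

1. Execute $\mathrm{add}(p,q)$ for any chosen pairs $(p,q)\in I'\times(F'\setminus C)$.
2. Using only the registers of $C$, realize a relation $X\subseteq C\times C$. That is, make each $q\in C$ hold $\{p\mid(p,q)\in X\}$.
3. Execute $\mathrm{add}(p,q)$ for any chosen pairs $(p,q)\in(I'\setminus C)\times C$.

Whenever $\mathrm{add}(p,q)$ is executed in Stage 1 or 3, the register $p$ still holds $\{p\}$. The same is true of each $p\in C$ at the start of Stage 2. The restriction of the final estimate to $I'\times F'$ therefore consists exactly of $X$ and the chosen pairs. If Stage 2 can realize $N$ relations, the number of estimates is at least
$$N\cdot2^{(k-3)(\ell-3)-d^2}.\tag{3}$$

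For (a), we add $g-2$ events. Each acts on $C$ as a relation of our choice and has self-loops in all other states. The empty string realizes the identity, so we can achieve $N\ge\min(g-1,2^{d^2})$. Then (a) follows from (3).

For (b), split $C$ into $\{p_1,\dots,p_r\}$ and a set $B$ of size $d-r$. Stage 2 consists of rounds $i=1,\dots,r$. In round $i$, we execute

- first, any chosen instructions $\mathrm{add}(p_i,q)$ with $q\in B\cup\{p_1,\dots,p_{i-1}\}$;
- then, any chosen instructions $\mathrm{add}(q,p_i)$ with $q\in B$.

**Claim 11.** For each of these optional instructions $\mathrm{add}(x,y)$, the register $y$ holds $x$ at the end of Stage 2 if and only if the instruction was chosen.

Consequently, $\log N\ge2r(d-r)+\binom r2$. For $r=\lfloor2d/3\rfloor$, this is $2d^2/3-O(d)$, and (b) follows from (3). ∎

We illustrate the second stage.

**Example 12.** Let $r=2$ and $B=\{q\}$. The optional instructions are, in this order,
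$$\mathrm{add}(p_1,q),\quad\mathrm{add}(q,p_1),\quad\mathrm{add}(p_2,q),\quad\mathrm{add}(p_2,p_1),\quad\mathrm{add}(q,p_2).$$
They set five of the six off-diagonal positions independently, whereas a triangular matrix has only three to set. The sixth position, $(p_1,p_2)$, is present exactly if the first and the last instructions are both chosen.

We can now answer our question.

**Theorem 13.** Let $1\le k,\ell\le n$ and $g\ge2$ be functions of $n$. Then $T(n,k,\ell,g)=2^{k\ell-o(n^2)}$ if and only if $g\ge2^{\Delta^2-o(n^2)}$.

*Proof.* Sufficiency is Theorem 9(a). If the condition fails, there is $\varepsilon>0$ such that $\log g\le\Delta^2-2\varepsilon n^2$ for infinitely many $n$. For all large such $n$, Theorem 3 gives $T(n,k,\ell,g)\le2^{k\ell-\gamma n^2}+2^{k\ell-\varepsilon n^2}$. ∎

The estimates of Theorem 9(b) cannot in general be merged, even if we only want to detect leaks.

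**Corollary 14.** For every $n\ge6$, there is an $n$-state instance of IFO with two events for which every deterministic automaton accepting exactly the revealing strings has at least $2^{2n^2/3-O(n)}$ states.

*Proof.* Take the NFA of Claim 10 with $n-1$ states, and add a state $s$ with self-loops under both events. Let $I=F=W\cup\{s\}$, $IQ_S=\{(s,s)\}$, and $IQ_{NS}=\{(p,p)\mid p\in W\}$. A string is revealing if and only if no register holds itself.

By Claim 11 with $C=W$, there are $2^{2n^2/3-O(n)}$ programs with pairwise different outcomes. For any two of them, some register $q$ holds some $p$ after one program but not after the other. Extend both by erasing all registers except $q$ and then swapping $p$ and $q$. Exactly one of the two resulting strings is revealing. ∎

## 6 Discussion and Conclusions

We determined, up to factors $2^{o(n^2)}$, how many events are needed to attain the bound $2^{k\ell}$ on the number of estimates. The result is informative when $k$ and $\ell$ are linear in $n$. For a fixed alphabet, it places a threshold at $k+\ell=n$.

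The threshold also measures the price of a binary alphabet in states. With unboundedly many events, $k$ states suffice to produce every relation between $k$ initial and $k$ accepting states. With two events, $(2-o(1))k$ states are necessary by Theorem 3, and $2k+3$ states suffice by Claim 10.

Our bounds have the following consequence outside opacity.

**Corollary 15.** For large $n$, both of the following numbers lie between $2^{2n^2/3-O(n)}$ and $2^{0.99n^2+1}$:

- the largest size of a semigroup generated by two $n\times n$ Boolean matrices;
- the largest size of the syntactic monoid of a language accepted by a binary $n$-state NFA.

Moreover, every semigroup of $2^{n^2-o(n^2)}$ Boolean $n\times n$ matrices needs $2^{n^2-o(n^2)}$ generators.

*Proof.* If $I=F=Q$ and all events are observable, the estimates form the transition monoid. The statements on semigroups thus follow from Theorems 6, 9, and 13. The syntactic monoid is a quotient of the transition monoid, which gives its upper bound.

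For its lower bound, take the NFA of Claim 10 with one register $z$ as the only initial and accepting state, and the programs of Claim 11 with $C=W$. If two programs differ in whether $q$ holds $p$, then the prefix $\mathrm{swap}(z,p)$ and the suffix $\mathrm{swap}(q,z)$ distinguish them. ∎

We did not determine the constant in the exponent for two events. We do not know whether $2/3$ can be improved, or even whether $n^{-2}\log T(n,n,n,2)$ converges. It is also open whether polynomially many events give a larger constant than two.

## A Proofs of Claims

**Proof of Claim 4.** Each rectangle in (1) is a union of strips for $(\mathcal U_t,\mathcal V_t)$, which proves (a).

For (b), let $Z$ be the union of the rectangles $I_t(p)\times F_{t+1}(q)$ over all $(p,q)\in R_{a_{t+1}}$ such that $p$ is a sender at time $t$ and $q$ is a collector at time $t+1$. Then $Z\subseteq E$, and $Z$ is determined by the event, labels, and tags.

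Let $(i,f)\in E$. There is $(p,q)\in R_{a_{t+1}}$ with $i\in I_t(p)$ and $f\in F_{t+1}(q)$. If $p$ is a collector at time $t$, then $(i,f)$ lies in the strip $\{i\}\times F_t(p)\subseteq E$. If $q$ is a sender at time $t+1$, then $(i,f)$ lies in the strip $I_{t+1}(q)\times\{f\}\subseteq E$. Otherwise, $(i,f)\in Z$. Hence $E$ is the union of $Z$ and its $(\mathcal U_{t+1},\mathcal V_t)$-interior. ◁

**Proof of Claim 5.** Put $\zeta=\varepsilon'/5$. Choose an integer $s\ge1$ with $2^{1-s}\le\zeta$, and let $K=\lceil2s/\zeta\rceil$.

*Shortening the strips.* Process the sets $U\in\mathcal U$ in turn, and choose a subset $U'\subseteq U$ of each. Call a row *saturated* once it belongs to $K$ of the chosen subsets. Let $U'$ consist of $s$ currently unsaturated rows of $U$, or of all of them if there are fewer. In the end, every row belongs to at most $K$ subsets, and at most $sn/K$ rows are saturated. If $|U'|<s$, then all rows of $U\setminus U'$ are saturated. Treat $\mathcal V$ and the columns in the same way.

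The *test* of a strip $U\times\{f\}$ is $U'\times\{f\}$, and that of $\{i\}\times V$ is $\{i\}\times V'$. A test is *long* if it has $s$ positions. Two relations are *equivalent* if they contain the same tests.

*Free positions.* A position is *free* in $E$ if no test through it has all its other positions in $E$. Flipping a free position gives an equivalent relation.

Let $E$ be uniformly random. Let $\theta_i$ be the probability that no test $U'\times\{f\}$ through $(i,f)$ has all its other positions in $E$; it does not depend on $f$. Since $j2^{1-j}\le1$ for every integer $j\ge0$, the union bound gives
$$\sum_{i\in I}(1-\theta_i)\le\sum_{U\in\mathcal U}|U'|\,2^{1-|U'|}\le k-\alpha.$$
Thus, $\sum_i\theta_i\ge\alpha$. The analogous probabilities $\theta'_f$ for the tests $\{i\}\times V'$ satisfy $\sum_f\theta'_f\ge\beta$. For a position $(i,f)$, one of the two events depends only on the other positions of its column, and the other only on the other positions of its row. They are therefore independent, and the expected number of free positions is $\sum_{i,f}\theta_i\theta'_f\ge\alpha\beta$.

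Call $E$ *poor* if it has fewer than $\alpha\beta-\zeta n^2$ free positions. Call it *crowded* if it contains the long tests of more than $2\zeta n^2$ strips. There are at most $2n^2$ strips, so the expectation of the latter count is at most $2^{1-s}n^2\le\zeta n^2$. Flipping one position changes either count by at most $2Ks$. By (F2), being poor and being crowded each have probability at most
$$\pi=\exp\bigl(-\zeta^2n^2/(2K^2s^2)\bigr).$$

*Exceptional relations.* Call an equivalence class *small* if it has fewer than $2^{\alpha\beta-2\zeta n^2}$ members. Such classes exist only if $\alpha\beta>2\zeta n^2$. By (F3), the members of a small class have on average fewer than $\alpha\beta-2\zeta n^2$ free positions. The fraction of its members that are not poor is therefore at most
$$\frac{\alpha\beta-2\zeta n^2}{\alpha\beta-\zeta n^2}\le1-\zeta.$$
Hence the union of the small classes has probability at most $\pi/\zeta$.

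Declare a relation exceptional if it is crowded or lies in a small class. There are at most $(1+1/\zeta)\pi\,2^{k\ell}$ exceptional relations. For large $n$, this is at most $2^{k\ell-\gamma'n^2}$, where $\gamma'>0$ depends only on $\varepsilon'$.

*Counting interiors.* The remaining relations lie in at most $2^{k\ell-\alpha\beta+2\zeta n^2}$ classes. Fix one of them. A strip whose test is absent is absent. If a test is present and is not long, the rest of its strip lies in saturated rows or columns, which together have at most $2sn^2/K\le\zeta n^2$ positions. For each of the at most $2\zeta n^2$ strips whose test is present and long, one further bit tells whether the strip is present. The class thus gives at most $2^{3\zeta n^2}$ interiors, and the total is at most $2^{k\ell-\alpha\beta+5\zeta n^2}$. ◁

**Proof of Claim 7.** There are at most $n^2$ strips. View them as real $0/1$ matrices. They span the space $S=A\otimes\mathbb R^n+\mathbb R^n\otimes B$, where $A$ and $B$ are spanned by the indicator vectors of the members of $\mathcal U$ and $\mathcal V$. The codimension of $S$ is $(n-\dim A)(n-\dim B)\ge n^2/4$, and hence $\dim S\le3n^2/4$.

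Let $E$ be a union of strips, and let $r$ be the dimension of the span of the strips it contains. If $r\le3n^2/8$, choose a basis among these strips. Their union is $E$, so $E$ is determined by at most $3n^2/8$ strips.

Otherwise, consider the coordinate functionals on $S$ of the positions outside $E$. They vanish on a subspace of dimension $r$, so they have a basis of at most $\dim S-r<3n^2/8$ positions. A strip is contained in $E$ if and only if it avoids these positions, and hence they determine $E$.

By (F1), there are at most $2\cdot2^{h(3/8)n^2}$ unions, and $h(3/8)<0.955$. ◁

**Proof of Claim 10.** Choose $m\in\{n-3,n-4\}$ not divisible by three. The states are $0,\dots,m-1$ and $z_0,z_1,z_2$, together with an isolated state if $m=n-4$. The event $a$ rotates both cycles $(0,1,\dots,m-1)$ and $(z_0,z_1,z_2)$ by one step. By the Chinese remainder theorem, some power $u$ of $a$ rotates only the first cycle by one step, and some power $v$ only the second.

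The event $b$ has the transitions $0\to z_0$, $z_0\to0$, $z_1\to0$, and $z_1\to z_0$, self-loops in $1,\dots,m-1$, and no transition from $z_2$.

Suppose that $z_1$ and $z_2$ hold nothing, and that $(0,z_0)$ hold $(X,Y)$. The strings $b$, $vbb$, and $vvbb$ change this pair to $(Y,X)$, $(X\cup Y,Y)$, and $(X,\emptyset)$, respectively. Each of them leaves the contents of all other states unchanged.

The strings $u$ and $b$ generate all permutations of the contents of $\{0,\dots,m-1,z_0\}$. Conjugating by these permutations gives every instruction on these $m+1\ge n-3$ states. Let $W$ be any $n-3$ of them. ◁

**Proof of Claim 11.** Nothing is added to $p_i$ before the second half of round $i$, and $p_i$ is added to other registers only in the first half of that round. Hence every instruction $\mathrm{add}(p_i,q)$ passes on exactly $\{p_i\}$.

A register $q\in B$ is changed only by such instructions. It therefore holds only $q$ and those $p_i$ for which $\mathrm{add}(p_i,q)$ has been executed. This proves the claim for $y\in B$.

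In round $i$, the instruction $\mathrm{add}(q,p_i)$ consequently passes on $q$, no other element of $B$, and only registers $p_j$ with $j\le i$. After that round, $p_i$ is changed only by the instructions $\mathrm{add}(p_j,p_i)$ with $j>i$. Thus, for $x\in B\cup\{p_{i+1},\dots,p_r\}$, the register $p_i$ finally holds $x$ if and only if $\mathrm{add}(x,p_i)$ was chosen. ◁
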